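# Stopping Time of Subspace Pursuit with Prior Support Quality Information: Superpolynomial Lower Bounds That Survive Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modified subspace pursuit (M-SP) of Rao and Lau takes two parameters on trust: a lower bound $s_c$ on the number of correct indices in a prior support, and a residue threshold $\gamma$. It stops in $\mathcal O(\log \mathrm{SNR})$ iterations when $s_c$ is correct and $\gamma$ is a large multiple of the noise norm $\eta$. We ask how long it can run when either parameter is slightly wrong. For restricted isometry constant $\delta\le 0.1$, we first show that $\gamma\ge(1+7\delta)\eta$ suffices for logarithmic time. We then give instances with sparsity level $\bar s$ and arbitrarily small $\delta$ on which M-SP takes $2^{\Omega(\sqrt{\bar s})}$ iterations. In one, $s_c$ is too large by one, and the bound holds for every noise vector in a ball of inverse-polynomial radius. In another, the prior is correct, the signal is exactly block sparse, the noise is white Gaussian, and $\gamma\le(1-\delta)\eta$. Conventional subspace pursuit likewise has superpolynomial smoothed complexity with respect to its measurements. In each instance, the algorithm first measures and cancels the noise to exponential precision, and then runs a counter.

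## I. Introduction

Compressive sensing recovers a vector $\mathbf x$ with at most $\bar s$ nonzero entries from measurements
$$\mathbf y=\Phi\mathbf x+\mathbf n .$$
Greedy methods such as subspace pursuit (SP) [2] and CoSaMP [3] are popular because their iterations are cheap and few are needed. Under the restricted isometry property (RIP), SP recovers a noiseless signal in $\mathcal O(\bar s)$ iterations [2], [4]. With noise, its error falls geometrically to a multiple of the noise level [5], [6]. The noisy results say when the estimate becomes accurate. They do not say when SP stops, because SP continues as long as its residue decreases.

In many applications an estimate $\mathcal T_0$ of the support is available from an earlier frame [7]. Rao and Lau [1] supplement it with a quality parameter $s_c$, and their M-SP algorithm reserves $s_c$ of its selections for $\mathcal T_0$. They add a residue threshold $\gamma$ and prove an $\mathcal O(\log\mathrm{SNR})$ bound on the stopping time. That bound needs a correct $s_c$ and a threshold more than five times the noise norm. They also study how a wrong $s_c$ affects accuracy. The question here is how a wrong $s_c$ or $\gamma$ affects time.

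When the threshold is out of reach, M-SP is a local search. Exponential worst-case runs are known for quadratic local search [8], [9], for $k$-means [10] and for the Lasso path [11]. Such examples are usually fragile: randomly perturbing the data gives polynomial or quasi-polynomial bounds for all three [12]–[14]. An exception is the 3-flip neighborhood for Max-Cut [15]. We know of no published superpolynomial lower bound for SP, even on a single input. In compressive sensing the matrix is fixed and the measurements are noisy, so a meaningful lower bound should survive measurement noise. This raises three difficulties.

- **Monotonicity under the RIP.** The residue must decrease strictly at every iteration, although $\Phi$ is nearly orthogonal.
- **Fine tuning under noise.** Most decrements in a long run are exponentially smaller than the noise. We make the algorithm digitize the noise and record the digits in its own support, where they cancel the noise.
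- **Exactly sparse signals.** A long run needs signal energy that the algorithm never captures. We hide it using either one missing slot or the noise floor.

Section II gives the model, and Section III proves fast stopping for a nearly minimal threshold. Section IV builds the slow instance. Sections V and VI apply it to a wrong $s_c$ and to a low threshold. Longer proofs are in the Appendix.

*Notations:* $\|\cdot\|$ is the Euclidean or spectral norm and $\|\cdot\|_F$ is the Frobenius norm. We write $\ln^+=\max(0,\ln)$. The letter $c$ and all implied constants are positive and absolute. Ties may be broken arbitrarily in every result.

## II. System Model

### A. Measurements and Prior Information

We use the model of [1]:
$$\mathbf Y=\Phi\mathbf X+\mathbf N,\qquad \Phi\in\mathbb C^{M\times Kd},\qquad \eta=\|\mathbf N\|_F .$$
The signal consists of $K$ chunks of size $d\times L$. The set $\mathcal T$ of nonzero chunks has size at most $\bar s$. For a set $\mathcal A$ of chunks, $\mathbf X^{[\mathcal A]}$ and $\Phi_{[\mathcal A]}$ denote the corresponding rows and columns. The block-RIP constant is
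$$\delta_{s|d}=\max_{|\mathcal A|\le s}\|\Phi_{[\mathcal A]}^H\Phi_{[\mathcal A]}-\mathbf I\|.$$

**Definition 1 (Correct Prior).** A prior is a pair $(\mathcal T_0,s_c)$ with $0\le s_c\le|\mathcal T_0|\le\bar s$. It is *correct* if $|\mathcal T_0\cap\mathcal T|\ge s_c$.

### B. The M-SP Algorithm

Let $\mathbf Z(\mathcal A)$ be the least squares estimate supported on $\mathcal A$, and let $\mathbf R(\mathcal A)=\mathbf Y-\Phi\mathbf Z(\mathcal A)$. The operator $\mathrm{Sel}$ picks the $s_c$ chunks of largest Frobenius norm in $\mathcal T_0$, and then the $\bar s-s_c$ largest among all remaining chunks. Starting from $\mathcal S_0=\emptyset$, M-SP computes
$$\mathcal U_l=\mathcal S_l\cup \mathrm{Sel}\big(\Phi^H\mathbf R(\mathcal S_l)\big),\qquad \mathcal S_{l+1}=\mathrm{Sel}\big(\mathbf Z(\mathcal U_l)\big).$$
Write $R_l=\|\mathbf R(\mathcal S_l)\|_F$.

**Definition 2 (Stopping Time).** The stopping time $n_{\rm stop}$ is the least $l\ge1$ with $R_l\le\gamma$ or $R_l\ge R_{l-1}$.

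Conventional SP is the case $d=L=1$, $s_c=0$, $\gamma=0$. Our upper bound holds in the full complex model. Our lower bounds use real data and $L=1$.

## III. Stopping Time with Correct Parameters

> **Challenge 1:** Determine how close $\gamma$ may be to $\eta$ while M-SP still stops in logarithmic time.

**Theorem 1 (Fast Stopping).** Let $s_2=\min\{3\bar s,\ |\mathcal T_0|+3(\bar s-s_c)\}$ and $0<\delta\le0.1$. If the prior is correct and $\delta_{s_2|d}\le\delta$, then
$$R_{l+1}\le\rho R_l+\kappa\eta,\qquad \kappa=\sqrt{\tfrac{1+\delta}{1-\delta}}\Big(1+\tfrac{\sqrt2\,\delta}{1-\delta}\Big),\quad \rho=\sqrt2\,\delta\kappa. \tag{1}$$
If moreover $\gamma>0$ and $\gamma\ge(1+7\delta)\eta$, then
$$n_{\rm stop}\le 2+\left\lceil\frac{\ln^+(\|\mathbf Y\|_F/\gamma)}{\ln(1/(2\delta))}\right\rceil .$$

*Proof:* See Appendix A.

**Remark 1 (Interpretation of Theorem 1).** The noise coefficient in the corresponding recursion of [1] is at least $5$, whereas $\kappa\to1$ as $\delta\to0$. The simulations in [1] use $\gamma\approx\sqrt2\,\eta$. Theorem 1 covers this ratio when $\delta\le0.05$.

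## IV. A Slow Instance That Calibrates Itself

> **Challenge 2:** Find a nearly orthogonal matrix on which SP is slow throughout a ball of measurements of inverse-polynomial radius.

### A. Preliminaries

We work with Gram matrices. The offsets in the next definition will later represent the noise in the remaining columns of a chunk.

**Definition 3 ($k$-Pursuit).** Let each index of a finite set $\mathcal I$ own $e\in\{1,2\}$ columns. The data are a positive definite matrix $\mathbf G$ and a vector $\mathbf b$, both indexed by columns, and real offsets $\beta_j$. For $\mathcal A\subseteq\mathcal I$, put $\mathbf z=\mathbf G_{\mathcal A\mathcal A}^{-1}\mathbf b_{\mathcal A}$ and
$$\mathbf p_j(\mathcal A)=\begin{cases}\mathbf z_j,&j\in\mathcal A,\\ \mathbf b_j-\mathbf G_{j\mathcal A}\mathbf z,&j\notin\mathcal A.\end{cases}$$
Define the *score* and the *fit* by
$$\psi_j(\mathcal A)=\|\mathbf p_j(\mathcal A)\|^2+\beta_j,\qquad f(\mathcal A)=\mathbf b_{\mathcal A}^T\mathbf z+\sum_{j\in\mathcal A}\beta_j .$$
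The *$k$-pursuit* starts from $\mathcal S_0=\emptyset$. It forms $\mathcal U_l$ by adding to $\mathcal S_l$ the $k$ outside indices with largest $\psi_j(\mathcal S_l)$, called *candidates*. Then $\mathcal S_{l+1}$ consists of the $k$ members of $\mathcal U_l$ with largest $\psi_j(\mathcal U_l)$.

For a vector $\mathbf h$ and a symmetric matrix $\mathbf W$, define the *field* and the *potential* by
$$F_j(\mathcal A)=h_j+\sum_{i\in\mathcal A}W_{ji},\qquad g(\mathcal A)=\sum_{j\in\mathcal A}h_j+\frac12\sum_{i,j\in\mathcal A}W_{ij}.$$

**Lemma 1 (Linearization).** Let $e=1$ and $\beta=0$. Suppose $|h_j|+\sum_i|W_{ji}|\le H$ for all $j$, and $0<\epsilon H\le1/2$. If $\mathbf G=\mathbf I-\epsilon\mathbf W$ and $\mathbf b=\mathbf 1+\epsilon\mathbf h$, then for all $j$ and $\mathcal A$,
$$|p_j(\mathcal A)-1-\epsilon F_j(\mathcal A)|\le2\epsilon^2H^2,\qquad \big|f(\mathcal A)-|\mathcal A|-2\epsilon g(\mathcal A)\big|\le4|\mathcal A|\epsilon^2H^2 .$$

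*Proof:* Whether or not $j\in\mathcal A$, we have $p_j=b_j+\epsilon\sum_{i\in\mathcal A}W_{ji}p_i$. Equivalently,
$$p_j-1=\epsilon F_j+\epsilon\sum_{i\in\mathcal A}W_{ji}(p_i-1).$$
Hence $\max_j|p_j-1|\le2\epsilon H$, which gives the first bound. For the second, expand $f=\sum_{j\in\mathcal A}(1+\epsilon h_j)p_j$ and use $\sum_{j\in\mathcal A}(F_j+h_j)=2g$. ∎

**Lemma 2 (Counter).** For $n\ge2$ there are a set $\mathcal V$ of $8n+1$ indices, an index $\star\in\mathcal V$, and a symmetric integer matrix $\mathbf W^{\rm ctr}$ on $\mathcal V$ with zero diagonal and absolute row sums $2^{\mathcal O(n)}$. There are also sets $\mathcal C_0,\dots,\mathcal C_{2^n}$ of size $n+1$ with the following properties, where $\mathbf h=\mathbf 0$.

1. Starting from $\{\star\}$ and adding an outside index of largest field $n$ times produces $\mathcal C_0$.
2. For $t<2^n$, a unique $j_t\notin\mathcal C_t$ maximizes $F_j(\mathcal C_t)$. A unique member of $\mathcal C_t\cup\{j_t\}$ has the smallest field in that set, and deleting it gives $\mathcal C_{t+1}$.
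3. For $t<2^n$, $g(\mathcal C_{t+1})=g(\mathcal C_t)+1$.

*Proof:* See Appendix B.

Counters built from pairwise interactions are classical; see [8], [9]. This one is adapted to the add-then-delete move of SP. Its margins are exponentially small relative to its weights, so it needs protection from noise.

### B. Removing the Noise

**Lemma 3 (Self-Calibration).** Let $n\ge2$, $e\in\{1,2\}$ and $0<\delta\le0.1$. There are

- an integer $k=\Theta(n^2)$ and an index set $\mathcal I$ with $2k\le|\mathcal I|=\mathcal O(k)$,
- a matrix $\mathbf G$ with $\|\mathbf G-\mathbf I\|\le\delta$,
- a vector $\mathbf b^0$ with entries in $[0.9,1.1]$, and a radius $\zeta$ with $c\delta^2k^{-6}\le\zeta\le10^{-4}$,

with the following property. Suppose $\|\mathbf b-\mathbf b^0\|_\infty\le\zeta$ and all $|\beta_j|\le\zeta$, with $\beta=0$ if $e=1$. Then the $k$-pursuit satisfies
$$f(\mathcal S_1)<f(\mathcal S_2)<\dots<f(\mathcal S_{2^n}),$$
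and every entry of every $\mathbf p_j(\mathcal A)$ lies in $[1/2,2]$.

*Proof:* See Appendix C.

**Remark 2 (Interpretation of Lemma 3).** A counter index and a reference index compete for the last candidate slot, which acts as an exact comparator. The outcome decides which of two memory indices enters the support. That index stays there and shifts the counter index toward the reference.

The memory coefficients are themselves noisy, so the shifts shrink by a factor $2/3$ rather than $1/2$. Later shifts can then correct earlier ones. This use of a radix below two comes from robust analog-to-digital conversion [16].

**Theorem 2 (Smoothed Lower Bound for Conventional SP).** For $n\ge2$ and $0<\delta\le0.1$ there are $\bar s=\Theta(n^2)$, a square matrix $\Phi$ of order $\mathcal O(\bar s)$ with $\|\Phi^T\Phi-\mathbf I\|\le\delta$, and a unit vector $\mathbf y_0$ such that conventional SP has $n_{\rm stop}>2^n$ for every real $\mathbf y$ with
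$$\|\mathbf y-\mathbf y_0\|\le c\delta^2\bar s^{-7}.$$

*Proof:* Apply Lemma 3 with $e=1$. Take $\bar s=k$, $\Phi=\mathbf G^{1/2}$ and $\mathbf y_0=\mathbf G^{-1/2}\mathbf b^0$. If $\|\mathbf y-\mathbf y_0\|\le\zeta/2$, the lemma applies to $\mathbf b=\Phi^T\mathbf y$. SP is then the $k$-pursuit, and $R_l^2=\|\mathbf y\|^2-f(\mathcal S_l)$ decreases strictly. It is nonzero because the outside correlations are nonzero. Finally, rescale by $\|\mathbf y_0\|=\mathcal O(\sqrt k)$. ∎

## V. Stopping Time under Model Mismatch

The measurements in Theorem 2 need not come from a sparse signal. We now use an exactly sparse signal and a generous threshold.

> **Challenge 3:** Decide whether the smallest possible error in $s_c$ can destroy the logarithmic stopping time.

**Theorem 3 (Quality Parameter Too Large by One).** Let $d=L=1$, $n\ge2$ and $0<\delta\le0.1$. There are $\bar s=\Theta(n^2)$, a square matrix $\Phi$ of order $\mathcal O(\bar s)$ with $\|\Phi^T\Phi-\mathbf I\|\le\delta$, a unit vector $\mathbf x$, and a prior satisfying
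$$|\mathcal T|=|\mathcal T_0|=\bar s,\qquad|\mathcal T_0\cap\mathcal T|=s_c-1,$$
such that $n_{\rm stop}>2^n$ for every real noise vector with $\eta\le c\delta^4\bar s^{-9}$ and every $\gamma\le1/(3\sqrt{\bar s})$.

*Proof:* See Appendix D.

**Remark 3 (Interpretation of Theorem 3).** Take $\gamma=1/(3\sqrt{\bar s})$. With quality parameter $s_c-1$, Theorem 1 gives $\mathcal O(\log\bar s)$ iterations. With $s_c$, the same data require $2^{\Omega(\sqrt{\bar s})}$ iterations.

Square matrices are used only for convenience. In Theorems 2 and 3 one may take the direct sum of $\Phi$ with any matrix satisfying $\delta_{3\bar s|1}\le\delta$, and extend $\mathbf y_0$ or $\mathbf x$ by zeros. Before rescaling, the new correlations are at most $\zeta$, so the new columns are never selected. Both theorems therefore hold for all larger $K$ with $M=\mathcal O(\delta^{-2}\bar s\log K)$ and $\delta_{3\bar s|1}\le\delta$.

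## VI. Stopping Time with a Correct Prior and Gaussian Noise

> **Challenge 4:** Decide whether M-SP can be slow when the signal model and the prior are exact and the noise is white.

**Theorem 4 (Threshold Slightly below the Noise Norm).** Let $L=1$, $n\ge2$, $0<\delta\le0.1$ and $s_c\ge0$. There are

- a sparsity level $\bar s=s_c+\Theta(n^2)$ and dimensions $d,K\le(\bar s/\delta)^{\mathcal O(1)}$,
- a square matrix $\Phi$ with $\|\Phi^T\Phi-\mathbf I\|\le\delta$ and a noise level $\sigma>0$,
- a signal with exactly $\bar s$ nonzero chunks, and a set $\mathcal T_0\subset\mathcal T$ of size $s_c$,

such that the following holds for $\mathbf n\sim\mathcal N(0,\sigma^2\mathbf I)$. With probability at least $1-2^{-n}$,
$$n_{\rm stop}>2^n\qquad\text{for every }\gamma\le(1-\delta)\eta .$$
The nonzero signal values on $\mathcal T_0$ may be chosen arbitrarily.

*Proof:* See Appendix E.

**Remark 4 (Interpretation of Theorem 4).** Theorems 1 and 4 place the critical ratio $\gamma/\eta$ between $1-\delta$ and $1+7\delta$. Above this window, the time is logarithmic for every noise vector. Below it, the time can be superpolynomial in the dimensions for almost all Gaussian noise realizations. When $s_c\ge1$, this occurs at arbitrarily high SNR.

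**Remark 5 (A Safeguard).** A standard relative-progress test removes these long runs. Replace the condition $R_l\ge R_{l-1}$ by $R_l\ge(1-\delta)R_{l-1}$. For $\gamma>0$ and any prior, we then have $n_{\rm stop}\le1+\delta^{-1}\ln^+(\|\mathbf Y\|_F/\gamma)$. If the new test stops the algorithm while (1) holds, then $R_{l-1}\le\kappa\eta/(1-\delta-\rho)=(1+\mathcal O(\delta))\eta$.

## VII. Conclusions and Future Works

The logarithmic stopping time of M-SP depends on both of its side parameters. Overstating the prior quality by one index, or setting the threshold slightly below the noise norm, can make it superpolynomial. Neither a small RIP constant nor measurement noise rules this out.

The matrices used here are specially designed, and the results do not address random or randomly perturbed matrices. Theorem 4 uses polynomially long chunks, and we do not know whether it holds for $d=1$. We also do not know whether the exponent $\sqrt{\bar s}$ is optimal.

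## Appendix

### A. Proof of Theorem 1

Call a set *admissible* if it has $\bar s$ elements, at least $s_c$ of them in $\mathcal T_0$. These sets are the bases of the matroid defined by $|\mathcal A|\le\bar s$ and $|\mathcal A\setminus\mathcal T_0|\le\bar s-s_c$. The operator $\mathrm{Sel}$ returns an admissible set of maximum energy. Indeed, exchanges show that some maximizer contains the $s_c$ largest chunks of $\mathcal T_0$, and the remaining choice is unconstrained.

We use Greene's exchange theorem [17]: for bases $\mathcal B_1,\mathcal B_2$ and $\mathcal D\subseteq\mathcal B_1\setminus\mathcal B_2$, there is $\mathcal E\subseteq\mathcal B_2\setminus\mathcal B_1$ such that $(\mathcal B_1\setminus\mathcal D)\cup\mathcal E$ and $(\mathcal B_2\setminus\mathcal E)\cup\mathcal D$ are both bases.

Enlarge $\mathcal T$ to an admissible set, so that $\|\mathbf R(\mathcal T)\|_F\le\eta$. Put
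$$\mathcal S=\mathcal S_l,\qquad\mathcal C=\mathrm{Sel}(\Phi^H\mathbf R(\mathcal S)),\qquad\mathcal U=\mathcal S\cup\mathcal C,\qquad\mathcal J=\mathcal T\cup\mathcal U.$$
Then $|\mathcal J|\le s_2$. Let $\mathbf G$ be the Gram matrix on $\mathcal J$, let $\mathbf V=\mathbf Z(\mathcal J)$, and set $m(\mathcal A)=\|\mathbf V^{[\mathcal J\setminus\mathcal A]}\|_F$ for $\mathcal A\subseteq\mathcal J$.

The Schur complement $\Sigma_{\mathcal A}$ of $\mathbf G_{\mathcal A\mathcal A}$ in $\mathbf G$ has eigenvalues in $[1-\delta,1+\delta]$. The normal equations give
$$(1-\delta)m(\mathcal A)^2\le\|\mathbf R(\mathcal A)\|_F^2-\|\mathbf R(\mathcal J)\|_F^2\le(1+\delta)m(\mathcal A)^2, \tag{2}$$
$$(\Phi^H\mathbf R(\mathcal A))^{[\mathcal J\setminus\mathcal A]}=\Sigma_{\mathcal A}\mathbf V^{[\mathcal J\setminus\mathcal A]}, \tag{3}$$
$$\|(\mathbf Z(\mathcal A)-\mathbf V)^{[\mathcal A]}\|_F=\|\mathbf G_{\mathcal A\mathcal A}^{-1}\mathbf G_{\mathcal A,\mathcal J\setminus\mathcal A}\mathbf V^{[\mathcal J\setminus\mathcal A]}\|_F\le\tfrac{\delta}{1-\delta}m(\mathcal A). \tag{4}$$
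For $\mathcal D\subseteq\mathcal A$, $\mathcal E\subseteq\mathcal J\setminus\mathcal A$ and $t\ge0$, the triangle inequality in $\mathbb R^2$ gives
$$\|\mathbf V^{[\mathcal D]}\|_F\le\|\mathbf V^{[\mathcal E]}\|_F+t\ \Longrightarrow\ m((\mathcal A\setminus\mathcal D)\cup\mathcal E)\le m(\mathcal A)+t. \tag{5}$$

*Merge step.* Apply the exchange theorem to $\mathcal T$, $\mathcal C$ and $\mathcal D=\mathcal T\setminus\mathcal U$. By optimality of $\mathcal C$, the correlation $\Phi^H\mathbf R(\mathcal S)$ has at least as much energy on $\mathcal E$ as on $\mathcal D$. It vanishes on $\mathcal S$, which is disjoint from $\mathcal D$. Thus (3) gives the hypothesis of (5) with $t=\sqrt2\delta\,m(\mathcal S)$. The admissible set $\mathcal T'=(\mathcal T\setminus\mathcal D)\cup\mathcal E\subseteq\mathcal U$ therefore satisfies
$$m(\mathcal T')\le m(\mathcal T)+\sqrt2\delta\,m(\mathcal S).$$

*Refinement step.* Let $\mathcal S'=\mathcal S_{l+1}\cap\mathcal U$. The estimate $\mathbf Z(\mathcal U)$ has at least as much energy on $\mathcal S'\setminus\mathcal T'$ as on $\mathcal T'\setminus\mathcal S'$. By (4), (5) and $m(\mathcal U)\le m(\mathcal T')$,
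$$m(\mathcal S')\le\Big(1+\tfrac{\sqrt2\delta}{1-\delta}\Big)m(\mathcal T').$$
Combining these bounds with (2) and $R_{l+1}\le\|\mathbf R(\mathcal S')\|_F$ gives
$$R_{l+1}\le\kappa\Big[\|\mathbf R(\mathcal J)\|_F^2+(1-\delta)\big(m(\mathcal T)+\sqrt2\delta\, m(\mathcal S)\big)^2\Big]^{1/2}\le\kappa(\eta+\sqrt2\delta R_l).$$
This proves (1).

For $\delta\le0.1$ we have $\rho\le2\delta$. The function $\kappa/(1-\rho)$ has a power series in $\delta$ with nonnegative coefficients. It equals $1$ at $0$ and is below $1.6$ at $0.1$, so it is at most $1+6\delta$ by convexity. Hence
$$R_l\le(2\delta)^l\|\mathbf Y\|_F+(1+6\delta)\eta.$$
The bound on $n_{\rm stop}$ follows from $\gamma-(1+6\delta)\eta\ge\delta\gamma/2\ge(2\delta)^2\gamma$. ∎

### B. Proof of Lemma 2

*Step 1 (A long cycle).* Call a word $(a_1,\dots,a_r)\in\mathbb Z_8^r$ *legal* if all consecutive letters obey this rule:

| $a_{i+1}\bmod4$ | 0 | 1 | 2 | 3 |
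|---|---|---|---|---|
| allowed $a_i$ | 0 | 0, 1, 2, 3, 4 | 4 | 4, 5, 6, 7, 0 |

Two legal words are adjacent if they differ by $\pm1$ in one letter. We claim that the resulting graph is a single cycle, which can be oriented so that each move increments a letter. Moreover, starting from the zero word, $a_r$ runs through $0,\dots,7$ in order and takes each even value exactly once.

This is clear for $r=1$. Assume it for $r$, and let $w_0,w_4$ be the unique words ending in $0$ and $4$. For $a_{r+1}\equiv0,1,2,3 \pmod 4$, the allowed prefixes are, respectively, $w_0$, the arc from $w_0$ to $w_4$, $w_4$, and the arc from $w_4$ to $w_0$. Consecutive values of $a_{r+1}$ share exactly one prefix, which is the appropriate endpoint. The eight pieces therefore form a cycle with the stated properties.

The cycle lengths satisfy $\ell_1=8$ and $\ell_{r+1}=2\ell_r+8$, so $\ell_r=2^{r+3}-8$.

*Step 2 (Position is a pairwise function).* Let $\pi_r$ be the position on the cycle, counted from the zero word. While $a_{r+1}$ is fixed, each move increases both $\pi_{r+1}$ and $\pi_r+\ell_r\mathbb 1[a_r=0,\ a_{r+1}\in\{3,7\}]$ by one. Their difference thus depends only on $a_{r+1}$. By induction,
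$$\pi_n=\sum_{r\le n}\alpha_r(a_r)+\sum_{r<n}\ell_r\mathbb 1[a_r=0,\ a_{r+1}\in\{3,7\}], \tag{6}$$
with integers $|\alpha_r(a)|\le\ell_r$ and $\alpha_r(0)=0$.

*Step 3 (Weights).* Let $\mathcal V=\{\star\}\cup(\{1,\dots,n\}\times\mathbb Z_8)$. Identify a word with the set $\{\star\}\cup\{(r,a_r):r\le n\}$, and let $\mathcal C_t$ be the word in position $t$. Let $B$ be one plus the sum of the absolute values of all coefficients in (6). Define the following *base weights*:

- $\alpha_r(a)+B\,\mathbb 1[r\ge2,\ a=0]$ between $\star$ and $(r,a)$;
- $\ell_r$ between $(r,0)$ and each of $(r+1,3)$ and $(r+1,7)$;
- $-B$ between $(r,0)$ and $(1,a)$, for all $r\ge2$ and all $a$.

The terms in $B$ cancel on every word, so the base potential of a legal word is $\pi_n$. Let $\Omega$ be the sum of the absolute base weights, and put $\Lambda=3\Omega+1$.

Consider a move that replaces $(r,a)$ by $(r,a+1)$. The even one of $a,a+1$ determines $a_{r-1}$. The odd one determines $a_{r+1}\bmod 4$ and forces all higher letters to be odd. The base field of the entering index is therefore a number $\phi(r,a)$ that does not depend on where the move occurs.

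For $(r,a)\ne(n,7)$, give the pair $\{(r,a),(r,a+1)\}$ the *link weight*
$$-\Lambda-\phi(r,a)\le-2\Omega-1.$$
Add the *penalty* $-\Lambda-\Omega-1$ to every other pair with the same $r$, and to every pair violating the table. This defines $\mathbf W^{\rm ctr}$, whose absolute row sums are $2^{\mathcal O(n)}$.

*Step 4 (Verification).* Legal words contain no link or penalty, which proves property 3.

An index outside $\mathcal C_t$ that has a penalty with a member of $\mathcal C_t$ has field at most $-\Lambda-1$. By Step 1, the only other outside indices are the next entering index $j_t$ and, if $t\ge1$, the index that has just left. By construction, $F_{j_t}(\mathcal C_t)=-\Lambda$.

Let $i_t$ be the index replaced by $j_t$. Since the diagonal is zero,
$$F_{i_t}(\mathcal C_t\cup\{j_t\})=F_{i_t}(\mathcal C_{t+1})=g(\mathcal C_t\cup\{j_t\})-g(\mathcal C_{t+1})=-\Lambda-1 .$$
Applied at time $t-1$, this shows that $j_t$ is the unique maximizer. In $\mathcal C_t\cup\{j_t\}$, every member other than $i_t,j_t$ has field at least $-\Omega$. So $i_t$ is the unique minimizer, which proves property 2.

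For property 1, suppose the current set consists of $\star$ and some of the indices $(r,0)$ with $r\ge2$. Any missing index of this form has field $B$, and every other outside index has field at most $B-1$. Once all of them are present, $(1,0)$ has field at least $-\Omega$. Every other outside index then has a link or penalty with a member, so its field is at most $-\Omega-1$. ∎

### C. Proof of Lemma 3

*Step 1 (Stages and parameters).* Let $H_1=2^{\Theta(n)}\ge1000$ bound the absolute row sums of $\mathbf W^{\rm ctr}$. Let $c_0$ be a sufficiently small absolute constant. Put $\tau_i=10^{-3}(2/3)^i$, and let $P=\Theta(n)$ be the least integer with $\tau_P\le c_0/(n^3H_1^2)$. Set
$$Q=eP|\mathcal V|+1,\qquad k=Q+n+2,$$
$$\theta=\frac{c_0\delta}{k^3},\qquad\epsilon=\frac{\theta}{(nH_1)^2},\qquad\zeta=10^{-4}\theta^2 .$$

There are $Q$ *stages*. Stage $t$ has a target $j(t)\in\mathcal V$, a type $w_t\in\{2,3\}$ and a shift $\mathbf u_t\in\mathbb R^e$. Each element of $\mathcal V$ in turn is the target of rounds $i=0,\dots,P-1$.

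- If $e=1$, round $i$ is one stage of type 3 with shift $\tau_i$.
- If $e=2$, round $i$ is a stage of type 3 with shift $\tau_i(1,-1-2\theta)$, followed by a stage of type 2 with shift $-\tau_i(1,-1-3\theta)$.

The last stage $Q$ has target $\star$, type 3 and shift $10\tau_P\mathbf e_1$, where $\mathbf e_1$ is the first unit vector of $\mathbb R^e$.

*Step 2 (Construction).* The indices and their biases are as follows.

| Indices | $h$ |
|---|---|
| $\mathcal V$ and a reference $o$ | $-6$ |
| one anchor | $100k$ |
| $n+1$ placeholders | $92$ |
| blank state $\mathsf b_t$ of stage $t$ | $100$ |
| armed state $\mathsf a_t$ | $10$ |
| reading states $\mathsf r_t^+,\mathsf r_t^-$ | $20$ |
| stored states $\mathsf s_t^+,\mathsf s_t^-$ | $30$ |
| $k-3$ fillers | $10$ |
| two spares | $-5$ |

The symmetric *coarse weights* include
$$W(\mathsf b_t,\mathsf a_t)=-10,\qquad W(\mathsf a_t,\mathsf r_t^\pm)=-20,\qquad W(\mathsf r_t^+,\mathsf r_t^-)=-26,$$
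$$W(\mathsf r_t^+,\mathsf s_t^+)=W(\mathsf r_t^-,\mathsf s_t^-)=-30,\qquad W(\mathsf a_t,j(t))=W(\mathsf a_t,o)=w_t .$$
The following pairs have weight $-100$:

- any other two states of one stage;
- a non-stored state of stage $t$ and a non-blank state of stage $t+1$;
- $\{j(t),\mathsf r_t^+\}$, $\{o,\mathsf r_t^-\}$ and $\{o,\mathsf s_Q^\pm\}$;
- the anchor and a blank state or placeholder;
- any two of the fillers and spares.

All remaining coarse weights are zero. These biases and weights act on the first, or *main*, column of each index. When $e=2$, every second column has bias $-6$ and no coarse weights.

Put $\mathbf b^0=\mathbf 1+\theta\mathbf h$. Obtain the symmetric matrix $\mathbf G$ from $\mathbf I-\theta\mathbf W$ by three additions.

1. For $t<Q$, put $\mp\theta\mathbf u_t$ between the main column of $\mathsf s_t^\pm$ and the columns of $j(t)$. For $t=Q$, put $-\theta\mathbf u_Q$ for both signs.
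2. Add $\theta^2\sum_{t:j(t)=j}\mathbf u_t\mathbf u_t^T$ to the diagonal block of each $j\in\mathcal V$.
3. Add $-\epsilon\mathbf W^{\rm ctr}$ on the main columns of $\mathcal V$.

*Step 3 (Coarse dynamics).* The coarse biases and absolute row sums are $\mathcal O(k)$. In any row, the three additions and the error in $\mathbf b$ have total absolute value at most $0.02\theta$. This gives the required bounds on $\mathbf G$ and $\mathbf b^0$.

Apply Lemma 1 to the individual columns, with parameter $\theta$. All entries of $\mathbf p_j(\mathcal A)$ lie in $[1/2,2]$. Since $\theta k^3\le c_0$, there is also a common constant $\bar\psi$ such that
$$\Big|\frac{\psi_j(\mathcal A)-\bar\psi}{2\theta}-F_j(\mathcal A)\Big|\le0.1,\qquad\Big|\frac{f(\mathcal A')-f(\mathcal A)}{2\theta}-\big(g(\mathcal A')-g(\mathcal A)\big)\Big|\le0.1. \tag{7}$$
Here $F$ and $g$ are the coarse field and potential of the main columns. In the second bound, $\mathcal A$ and $\mathcal A'$ are $k$-sets differing by one exchange. Coarse fields are integers, so the pursuit respects every strict inequality between them.

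The first iteration selects the anchor, the placeholders and all blank states. The anchor always has field at least $100$. In its presence, blank states have effective bias $0$ and placeholders have effective bias $-8$.

In each later iteration, the $k-3$ fillers are candidates, with field $10$. In the merged set, all fillers and spares have field at most $-90$ and are deleted. Suppose the stages before $t$ are stored and the others are blank. The next three iterations are as follows, with fields in parentheses.

| Current state | Other three candidates | Also deleted | Lowest retained field |
|---|---|---|---|
| $\mathsf b_t$ | $\mathsf a_t$ $(0)$, spares $(-5)$ | $\mathsf b_t$ $(-10)$ | $-8$ |
| $\mathsf a_t$ | $\mathsf r_t^+,\mathsf r_t^-$ $(0)$, the winner $(w_t-6)$ | the winner and its penalized reading state (below $-100$), $\mathsf a_t$ $(w_t-30)$ | $-26$ |
| $\mathsf r_t^\pm$ | $\mathsf s_t^\pm$ $(0)$, spares $(-5)$ | $\mathsf r_t^\pm$ $(-10)$ | $-8$ |

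The *winner* is whichever of $j(t)$ and $o$ has the larger exact score. In the first and third rows, all unlisted outside indices have field at most $-6$. In the second row, all unlisted outside indices except the loser have field at most $-5$.

Thus stage $t$ stores $\mathsf s_t^-$ if $j(t)$ wins and $\mathsf s_t^+$ if $o$ wins. Each of the three iterations raises $g$ by $10$, and hence raises $f$ by (7).

After stage $Q$, the indices of $\mathcal V$ have coarse field $-6$. Every other outside index, apart from fillers and spares, has field at most $-8$. Each further iteration therefore adds the best outside index of $\mathcal V$.

- If a placeholder remains, one is deleted and $g$ rises by $2$.
- Otherwise, the member of $\mathcal V$ with the smallest score in the merged set is deleted.

*Step 4 (Calibration).* Let $\mathbf q=\mathbf b_o$. For a target $j$, let $\mathbf v_j$ start at $\mathbf b_j$. Whenever one of its states $\mathsf s_t^\pm$ is stored, add $\pm\theta b_{\mathsf s_t^\pm}\mathbf u_t$ to $\mathbf v_j$, always with sign $+$ when $t=Q$. Scalars such as $q$, $v_j$ and $b_{\mathsf s_t^\pm}$ denote main components. Put
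$$D_j=\|\mathbf v_j\|^2+\beta_j-\|\mathbf q\|^2-\beta_o .$$

When $\mathsf a_t$ is selected, the selected stored and armed columns are orthonormal and orthogonal to the rest of the support. Their coefficients are therefore their entries in $\mathbf b$, which are $1+\mathcal O(\theta)$. No other selected column is coupled to $j=j(t)$ or $o$. Hence, exactly,
$$\psi_j-\psi_o=D_j+2\theta w_tb_{\mathsf a_t}(v_j-q). \tag{8}$$

*Case $e=1$.* Here (8) has the sign of $\xi=(v_j-q)/\theta$. Initially $|\xi|\le2\tau_0$. Round $i$ moves $\xi$ against its sign by between $0.9\tau_i$ and $1.1\tau_i$. So if $|\xi|\le2\tau_i$ before the round, then $|\xi|\le1.1\tau_i\le2\tau_{i+1}$ after it.

*Case $e=2$.* Write $\mathbf v_j=(v_j,v_j')$ and define
$$\xi_w=\frac{D_j/2+\theta w(v_j-q)}{\theta^2},\qquad w=2,3.$$
Then $\xi_3-\xi_2=(v_j-q)/\theta$. By (8), a stage of type $w$ reads the sign of
$$\xi_w+w(b_{\mathsf a_t}-1)(\xi_3-\xi_2). \tag{9}$$
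Adding $\theta\lambda(1,-1-\bar w\theta)$ to $\mathbf v_j$ changes $\xi_w$ by exactly
$$\lambda\Big[w-\bar w+\frac{v_j-v_j'}{\theta}+\bar w(1-v_j')+\frac\lambda2\big(1+(1+\bar w\theta)^2\big)\Big].$$
Summing the sizes of the shifts shows that $|v_j-v_j'|\le0.013\,\theta$ and $|1-v_j'|\le7\theta$ throughout. Consequently, storing sign $\pm$ in the stage of type $w$ in round $i$ changes $\xi_w$ by $\pm\tau_i$, up to an error of $0.03\tau_i$. It changes the other $\xi$ by at most $0.03\tau_i$.

We claim that $|\xi_2|,|\xi_3|\le2\tau_i$ at the start of round $i$. For $i=0$ this follows from $|D_j|\le10\zeta$ and $|v_j-q|\le2\zeta$.

During round $i$, both quantities are at most $2.03\tau_i$ in absolute value at each reading. The second term of (9) is then at most $0.01\tau_i$, so the sign of $\xi_w$ is read correctly unless $|\xi_w|\le0.01\tau_i$. In either case, $|\xi_w|\le1.06\tau_i$ after its own stage. At the end of the round it is at most $1.09\tau_i\le2\tau_{i+1}$, which proves the claim.

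*Outcome.* Put $\mu=5\theta\tau_P$. In both cases, $|v_j-q|\le\mu$ and $|D_j|\le\mu$ after the $P$ rounds. For $e=2$ this uses $D_j=2\theta^2(3\xi_2-2\xi_3)$. Stage $Q$ adds $2\mu(1+\mathcal O(\theta))$ to $v_\star$, which raises $D_\star$ by between $3\mu$ and $5\mu$. At the end,
$$|v_j-q|,\ |D_j|\le6\mu\quad(j\in\mathcal V),\qquad D_\star>D_j\quad(j\ne\star). \tag{10}$$

*Step 5 (Running the counter).* From now on the $Q$ stored states remain selected. Eliminate their columns from the least squares problem. Addition 2 cancels the resulting Schur correction, whichever signs were stored. The reduced Gram matrix on $\mathcal V$ is therefore exactly $\mathbf I-\epsilon\mathbf W^{\rm ctr}$ on the main columns and the identity on the second columns. The reduced correlations are the $\mathbf v_j$. The anchor, placeholders, fillers and spares are orthogonal to all of these columns.

Let $\mathcal A$ be the part of the current or merged set that lies in $\mathcal V$, and put $\psi^0=\|\mathbf q\|^2+\beta_o$. Apply Lemma 1 to the main correlations $v_j/q$, with parameter $\epsilon$. Together with (10), it gives for $j\in\mathcal V$
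$$\psi_j=\psi^0+2q^2\epsilon F_j^{\rm ctr}(\mathcal A)+\mathcal O(\mu+\epsilon^2H_1^2).$$
When no placeholder remains and $|\mathcal A|=n+1$, it also gives
$$f=\text{const}+2q^2\epsilon\, g^{\rm ctr}(\mathcal A)+\mathcal O\big(n(\mu+\epsilon^2H_1^2)\big).$$
By the choice of $P$ and $\epsilon$, both error terms are $\mathcal O(c_0\epsilon)$. Thus every strict inequality between the integer counter fields or potentials is respected.

For $\mathcal A=\emptyset$ the score of $j$ is exactly $\psi^0+D_j$, so $\star$ enters first by (10). By Lemma 2, the next $n$ iterations complete $\mathcal C_0$ and use up the placeholders. The pursuit then passes through $\mathcal C_1,\dots,\mathcal C_{2^n}$ with strictly increasing $f$. ∎

### D. Proof of Theorem 3

Apply Lemma 3 with $e=1$ and $\delta/4$ in place of $\delta$. Put
$$s_c=k,\qquad\bar s=|\mathcal I|+k-1,\qquad r=\bar s-k,\qquad a=100\bar s/\delta .$$
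The signal is zero on $\mathcal I$. Add the following columns.

| Columns | Signal value | In $\mathcal T_0$ |
|---|---|---|
| one hidden column $\chi$ | $a$ | yes |
| $k-2$ weak columns | $0.1$ | yes |
| $r$ strong columns | $2a^2$ | no |
| one excluded column $\omega$ | $a^2$ | no |
| $r-1$ decoys | $0$ | no |

Let $\mathcal T_0$ also contain $\mathcal I$. Then $|\mathcal T|=|\mathcal T_0|=\bar s$ and $|\mathcal T_0\cap\mathcal T|=k-1$.

Let the symmetric matrix $\Gamma$ equal $\mathbf G$ on $\mathcal I$ and the identity elsewhere, except that
$$\Gamma_{j\chi}=b^0_j/a\ \ (j\in\mathcal I),\qquad\Gamma_{\chi\omega}=-1/a,\qquad\Gamma_{\omega i}=1/a\ \ (i\text{ a decoy}).$$
Then $\|\Gamma-\mathbf I\|\le\delta$. Take $\Phi=\Gamma^{1/2}$ and suppose $\eta\le\zeta/2$. Up to an error of norm at most $\zeta$, the vector $\Phi^T\mathbf y$ equals $\Gamma\mathbf x$. The latter is $\mathbf b^0$ on $\mathcal I$, $0$ on $\chi$, $0.1$ on weak columns, $2a^2$ on strong columns, $a^2-1$ on $\omega$, and $a$ on decoys.

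We show by induction that, for $l\ge1$, the M-SP support consists of the strong columns and the $l$-th support of the $k$-pursuit.

*Merge step.* The residue correlation of $\chi$ has magnitude at most $\zeta+2.2k/a<0.2$, and the same bound $0.2$ holds for the weak columns. Unselected indices of $\mathcal I$ have correlations in $[1/2,2]$. Hence the $k$ choices within $\mathcal T_0$ are the candidates of the $k$-pursuit. The other $r$ choices are the strong columns when $l=0$, and $\omega$ together with the decoys when $l\ge1$.

*Refinement step.* The merged set splits into mutually orthogonal groups: its part in $\mathcal I$, the strong columns and, when $l\ge1$, $\omega$ with the decoys. The coefficients in the last group have norm at most
$$\frac{a^2+a\sqrt r+1}{1-\delta}<1.2a^2 .$$
M-SP therefore keeps the strong columns and the next support of the $k$-pursuit. This completes the induction.

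The first iteration lowers the residue, and Lemma 3 gives $R_1>\dots>R_{2^n}$. Since $\omega$ is never retained and $\|\mathbf x\|\le2a^2\sqrt{\bar s}$,
$$R_l\ge\sqrt{1-\delta}\,a^2-\eta>\frac{\|\mathbf x\|}{3\sqrt{\bar s}}.$$
Finally, $\zeta/(2\|\mathbf x\|)\ge c\delta^4\bar s^{-9}$. Rescaling to $\|\mathbf x\|=1$ proves the theorem. ∎

### E. Proof of Theorem 4

Apply Lemma 3 with $e=2$ and $\delta/4$ in place of $\delta$. Put
$$\bar s=s_c+k,\quad a=\frac{100|\mathcal I|}{\delta},\quad E_0=\Big(\frac{10a}{\delta}\Big)^2,\quad J=\Big\lceil\frac{2(s_c+|\mathcal I|+k)}{\delta}\Big\rceil,\quad\sigma^2=\frac{E_0}{d}.$$
There are $K=s_c+|\mathcal I|+J$ chunks, of three kinds.

- The $s_c$ chunks of $\mathcal T_0$ have Gram matrix $\mathbf I$ and carry arbitrary nonzero signal values.
- Each $j\in\mathcal I$ is a chunk with zero signal. It has its two columns from Lemma 3 and $d-2$ further unit columns.
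- The $J$ *faint* chunks have Gram matrix $(1-\delta/2)\mathbf I$. Exactly $k$ of them carry signal, with value $a$ on the first column and zero elsewhere.

Let $\chi$ be the first column of one signal-carrying faint chunk. The $2|\mathcal I|$ columns from Lemma 3 have Gram matrix $\mathbf G$ and inner products $\mathbf b^0/a$ with $\chi$. Call these columns and $\chi$ *coupled*. All other inner products between distinct columns vanish. The full Gram matrix $\Gamma$ satisfies $\|\Gamma-\mathbf I\|\le\delta$. Take $\Phi=\Gamma^{1/2}$, which is diagonal outside the coupled coordinates.

*The noise event.* Consider the event that

1. the noise on the coupled coordinates has norm at most $\zeta/2$;
2. in every chunk, the noise energy on the uncoupled coordinates is within $\zeta$ of $E_0$.

Each of these energies is $E_0/d$ times a chi-square variable with $d-2$, $d-1$ or $d$ degrees of freedom. For $d\ge4E_0/\zeta$, Gaussian and chi-square tail bounds show that the event fails with probability at most
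$$2(2|\mathcal I|+1)\exp\Big(-\frac{c\zeta^2d}{E_0|\mathcal I|}\Big)+2K\exp\Big(-\frac{c\zeta^2d}{E_0^2}\Big).$$
This is at most $2^{-n}$ for some $d\le(\bar s/\delta)^{\mathcal O(1)}$. Assume the event holds.

*Reduction to the $k$-pursuit.* On the columns from Lemma 3, $\Phi^T\mathbf y$ is within $\zeta$ of $\mathbf b^0$. For $j\in\mathcal I$, write the uncoupled noise energy of chunk $j$ as $E_0+\beta_j$, so that $|\beta_j|\le\zeta$.

As long as no faint chunk is used, the squared correlation norm of an unselected $j\in\mathcal I$ is exactly $E_0+\psi_j>E_0$. The same formula gives the squared coefficient norm of a member of the merged set. A faint chunk has correlation norm at most
$$a+1+\sqrt{(1-\delta/2)(E_0+\zeta)}\le\sqrt{E_0}-1.5a+2<\sqrt{E_0}.$$
So no faint chunk is ever a candidate.

Since $|\mathcal T_0|=s_c$, M-SP always selects all of $\mathcal T_0$, and it runs the $k$-pursuit in its other $k$ slots. The first iteration lowers the residue. For $l\ge1$, $R_l^2$ equals a constant minus $f(\mathcal S_l\setminus\mathcal T_0)$. By Lemma 3, the residue decreases strictly for $2^n$ iterations.

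*The threshold is not reached.* Every residue contains all the noise of the $J-k$ signal-free faint chunks. Therefore
$$\frac{R_l^2}{\eta^2}\ge\frac{(J-k)(E_0-\zeta)}{K(E_0+2\zeta)}>1-\delta>(1-\delta)^2 .$$
Hence $n_{\rm stop}>2^n$ whenever $\gamma\le(1-\delta)\eta$. ∎
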